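# Decidability of Concept Learning with Helper Names in Description Logics without Role Composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concept learner for description logics (DLs) receives a knowledge base, positive and negative examples, and a sublanguage. It must find a concept of the sublanguage that is entailed for every positive example and for no negative one. We determine when a complete and terminating learner exists, assuming that the concept may use fresh concept names (helper names) and that the role axioms contain neither chains nor transitivity. Among the extensions of $\mathcal{ALC}$ by inverse roles, nominals, number restrictions, the universal role and local reflexivity, such a learner exists exactly for those that do not combine the first three features. The negative half was known. The positive half holds for every restriction of the signature and of the features, and it also decides projective conservative extensions. For $\mathcal{ALCIO}$ without role axioms, we show that the existence of a solution is 3ExpTime-complete.

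## 1. Introduction

In concept learning, a class of objects is specified by examples, and one looks for a description logic (DL) concept that defines it. Tran, Ha, Hoang, Nguyen and Nguyen [16] distinguish three settings:

1. A knowledge base must entail the concept for the positive examples and its negation for the negative ones.
2. A knowledge base must entail the concept for the positive examples and must not entail it for any negative one.
3. The concept must separate the examples in one given interpretation.

Lehmann and Hitzler [12] approached the second setting with refinement operators. Tran et al. [16] gave a method, BBCL2, that takes its candidates from bisimulation partitions of models. They formulated it for a whole family of DLs, and they let the user restrict both the signature and the features of the concept. BBCL2 is sound, but it may stop with failure, and a failure does not show that there is no solution. This raises the question of which logics in the family have a learner that always finds a solution or correctly reports that none exists.

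Funk et al. [4] and Jung et al. [10] studied the existence of solutions, under the name *weak separability*, for unrestricted signatures. The closest work to ours is that of Jung, Lutz, Pulcini and Wolter [9] on restricted signatures. They admit fresh concept names as helper symbols. They show that the problem is then 2ExpTime-complete for $\mathcal{ALC}$ and $\mathcal{ALCI}$, 3ExpTime-complete for $\mathcal{ALCO}$, and undecidable from $\mathcal{ALCFIO}$ upwards. They also show that their model-theoretic criterion fails for $\mathcal{ALCIO}$. To our knowledge that case has remained open. Their decision procedures do not cover number restrictions or the universal role either.

The problem contains that of recognizing conservative extensions of ontologies. The latter is decidable for $\mathcal{ALC}$ [5], for $\mathcal{ALCQI}$ [13] and for the two-variable guarded fragment [11], and undecidable for $\mathcal{ALCQIO}$ [13].

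In this paper we settle decidability for every feature set of [16], with helper names as in [9] and without role chains or transitivity. The problem is decidable, for all sublanguages, unless inverse roles, nominals and counting occur together (Theorem 3.1). So the undecidable case found in [9] is the only one. For $\mathcal{ALCIO}$ without role axioms the problem is 3ExpTime-complete (Theorem 4.1). Both upper bounds carry over to projective conservative extensions.

Section 2 fixes the logics and the problem. Section 3 develops the complete method, Section 4 treats the complexity for $\mathcal{ALCIO}$, and Section 5 discusses the results.

## 2. Preliminaries

### 2.1. Description Logics

A *signature* $\Sigma$ is a finite set of individuals, concept names and role names. We leave out non-Boolean attributes and data roles. For $\Phi\subseteq\{I,O,F,N,Q,U,\mathsf{Self}\}$, the *available* roles are the role names $r$ and, if $I\in\Phi$, their inverses $r^-$.

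**Definition 2.1. (Languages and Knowledge Bases)**
The language $\mathcal L_{\Sigma,\Phi}$ extends $\mathcal{ALC}$ over the available roles $R$ by the following concepts, each if its feature is in $\Phi$:

- nominals $\{o\}$ (feature $O$) and $\exists r.\mathsf{Self}$ (feature $\mathsf{Self}$);
- ${\le}1\,R$ (feature $F$), ${\ge}n\,R$ and ${\le}n\,R$ (feature $N$), ${\ge}n\,R.C$ and ${\le}n\,R.C$ (feature $Q$);
- $\exists U.C$ and $\forall U.C$ for the universal role (feature $U$).

A *knowledge base* consists of:

- a TBox of inclusions $C\sqsubseteq D$;
- an ABox of assertions $C(a)$, $r(a,b)$, $\neg r(a,b)$, $a=b$ and $a\ne b$;
- an RBox of axioms $R\sqsubseteq r$, $\mathtt{Dis}(R,S)$, $\mathtt{Ref}(r)$, $\mathtt{Irr}(r)$ and, if $I\in\Phi$, $\mathtt{Sym}(r)$, where $R$ and $S$ are available. □

The semantics is the standard one [16], without the unique name assumption. Entailment is decidable, since everything can be expressed in two-variable logic with counting [7].

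We say that $\Phi$ *has counting* if it contains $F$, $N$ or $Q$. It is *tame* unless it has counting and contains both $I$ and $O$. In inductions, concepts are built from $\top$, concept names, nominals and $\exists r.\mathsf{Self}$ by $\neg$, $\sqcap$, $\exists U.D$ and ${\ge}n\,R.D$. Without counting, $n$ is always $1$.

An element of an interpretation $\mathcal G$ is *named* if it interprets an individual, and *anonymous* otherwise. The *named part* is induced by the named elements. The *anonymous part* $\mathcal G^\circ$ is induced by the others, and it records the edges to and from each named element by unary predicates. Degrees, distances and components always refer to $\mathcal G^\circ$. Once the named part is fixed, first-order sentences about $\mathcal G$ translate effectively into first-order sentences about $\mathcal G^\circ$. The same holds for existential monadic second-order (EMSO) sentences.

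### 2.2. The Learning Problem

**Definition 2.2. (The Learning Problem for $\Phi$)**
An instance consists of knowledge bases $KB^+$ and $KB^-$ in $\mathcal L_{\Sigma,\Phi}$, non-empty sets $E^+$ and $E^-$ of individuals, a signature $\Sigma^\dagger\subseteq\Sigma$ and a set $\Phi^\dagger\subseteq\Phi$. Let $\mathcal L^\dagger$ be $\mathcal L_{\Sigma^\dagger,\Phi^\dagger}$ extended by arbitrary concept names outside $\Sigma$, called *helper names*. A *solution* is a concept $C$ of $\mathcal L^\dagger$ such that

$$KB^+\models C(a)\ \text{ for all }a\in E^+,\qquad KB^-\not\models C(b)\ \text{ for all }b\in E^-.\qquad □$$

The second setting is the case $KB^+=KB^-$. Allowing two knowledge bases also covers conservative extensions. A TBox $\mathcal T_2\supseteq\mathcal T_1$ is a *projective conservative extension* of $\mathcal T_1$ if both entail the same inclusions over the symbols of $\mathcal T_1$ and helper names [9]. This says that there is no solution when $KB^+=\mathcal T_2$, $KB^-=\mathcal T_1$, $\Sigma^\dagger$ is the signature of $\mathcal T_1$, $\Phi^\dagger=\Phi$, and $E^+=E^-$ consists of one fresh individual.

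**Remark 2.1.** In the full language of [16], helper names are present whenever $\Sigma^\dagger$ contains an attribute $A$ with an infinite domain that the knowledge base does not mention. Indeed, $n$ helper names can be replaced by disjunctions of tests $A=d$ over $2^n$ values. Conversely, finitely many tests on $A$ can be replaced by Boolean combinations of helper names that realize the same truth patterns. □

The conjunction of solutions for the single negative examples is a solution for all of them. We therefore assume $E^-=\{b\}$ from now on.

## 3. Complete Concept Learning for Knowledge Bases

**Theorem 3.1.** The existence of a solution to the learning problem for $\Phi$ (Definition 2.2) is decidable if and only if $\Phi$ is tame. For tame $\Phi$, a solution can be computed whenever one exists. Both statements also hold under the restriction $KB^+=KB^-$.

The proof is completed in Section 3.3. Until then, $\Phi$ is tame.

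### 3.1. Covering an Interpretation

The *visible roles* are the role names in $\Sigma^\dagger$ and, if $I\in\Phi^\dagger$, their inverses. The *visible atoms* are the concepts of $\mathcal L_{\Sigma^\dagger,\Phi^\dagger}$ of the forms $A$, $\{o\}$, $\exists r.\mathsf{Self}$ and ${\le}1\,R$. The instance is *exact* if $\Phi^\dagger$ contains $N$ or $Q$. The next notion adapts the functional bisimulations of [9].

**Definition 3.1. (Cover)**
A *cover* of an interpretation $\mathcal G$ is a model $\mathcal J$ of $KB^+$ together with a partial map $h:\Delta^{\mathcal J}\to\Delta^{\mathcal G}$ such that:

1. $h(a^{\mathcal J})=b^{\mathcal G}$ for some $a\in E^+$;
2. if $h(u)$ is defined, then $u$ and $h(u)$ satisfy the same visible atoms;
3. if $h(u)$ is defined and $R$ is visible, then $h$ is defined on the $R$-successors of $u$ and maps them onto those of $h(u)$, bijectively if the instance is exact;
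4. if $U\in\Phi^\dagger$, then $h$ is total and onto. □

**Lemma 3.1.** If $\mathcal G$ has a cover, then every solution holds at $b$ in $\mathcal G$, however the helper names are interpreted.

**Proof:**
Interpret each helper name in $\mathcal J$ as the $h$-preimage of its extension in $\mathcal G$. By induction, $u$ and $h(u)$ satisfy the same concepts of $\mathcal L^\dagger$. Every solution holds at $a^{\mathcal J}$. □

The converse fails (Example 3.2). To obtain one, we pass to the ultrafilter extension, as in the Goldblatt–Thomason theorem [6]. Call $\mathcal F$ *sparse* if $\mathcal F^\circ$ has bounded degree and, in case $\Phi$ has counting, every named element has finitely many $R$-successors for each available $R$. We allow $\mathcal F$ to carry one further binary relation, which then counts for degrees and distances.

Let $\mathcal F^\sharp$ expand $\mathcal F$ by a helper name $X$ for every subset $X\subseteq\Delta^{\mathcal F}$. In a structure elementarily equivalent to $\mathcal F^\sharp$, the sets $X$ whose names hold at an element form an ultrafilter. We call it the *colour* of the element. The next lemma is a version of Molnár's result on graphs of bounded degree [14].

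**Lemma 3.2.** If $\mathcal F$ is sparse, then adding components to $\mathcal F^\sharp$ yields an elementarily equivalent structure $\widehat{\mathcal F}$ such that:

1. every ultrafilter on $\Delta^{\mathcal F}$ is the colour of exactly one element;
2. if $z$ satisfies $\exists R.X$ for all $X$ in the colour of $w$, then $w$ is an $R$-successor of $z$.

In particular, $\widehat{\mathcal F}=\mathcal F^\sharp$ if $\mathcal F$ is finite.

**Proof:**
Let $\mathcal F^*$ be an $\omega$-saturated elementary extension of $\mathcal F^\sharp$. Every ultrafilter is a colour in $\mathcal F^*$. Elements of the same colour satisfy the same first-order formulas, because every formula defines one of the sets $X$.

For each $d$, the anonymous part of $\mathcal F$ has a finite partition that separates any two distinct elements at distance at most $d$. Hence the elements of one component of $\mathcal F^*$ have distinct colours.

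Suppose that anonymous elements $z$ and $z'$ have the same colour. By saturation, each finite tuple in the component of $z$ has a counterpart in the component of $z'$ with the same first-order type, and conversely. The counterpart is determined by its colours. So two components either share no colour, or matching colours is an isomorphism between them.

Let $\widehat{\mathcal F}$ consist of the named elements and one component from each class of components that share their colours. This gives (1). Each component of $\mathcal F$ is a component of $\mathcal F^*$ and is alone in its class. Thus $\mathcal F^\sharp\subseteq\widehat{\mathcal F}\subseteq\mathcal F^*$, and each inclusion adds whole components.

In any finite sub-vocabulary, each isomorphism type of pointed ball occurs equally often in $\mathcal F^\sharp$ and $\mathcal F^*$, or infinitely often in both. The same then holds for $\mathcal F^\sharp$ and $\widehat{\mathcal F}$. By Hanf's theorem [8], structures of bounded degree with this property are elementarily equivalent.

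For (2), saturation gives $z$ an $R$-successor in $\mathcal F^*$ with the colour of $w$. The colour-preserving map $\mathcal F^*\to\widehat{\mathcal F}$ is a homomorphism that fixes $z$ and sends this successor to $w$. □

**Lemma 3.3.** If there is no solution and $\mathcal F$ is a sparse model of $KB^-$, then $\widehat{\mathcal F}$ has a cover.

**Proof:**
Let $\Psi$ be the set of $\mathcal L^\dagger$-concepts that hold at $b$ in $\mathcal F^\sharp$. Suppose that $KB^+\cup\{C(a)\mid C\in\Psi\}$ is unsatisfiable for every $a\in E^+$. By compactness, some $D\in\Psi$ has $KB^+\models\neg D(a)$ for all $a\in E^+$, and then $\neg D$ is a solution. So for some $a\in E^+$ this set has a model $\mathcal J$, which we take to be $\omega$-saturated.

Call $u\in\Delta^{\mathcal J}$ *good* if every $\mathcal L^\dagger$-concept that holds at $u$ is non-empty in $\mathcal F^\sharp$. The element $a^{\mathcal J}$ is good, and so are the successors of good elements along visible roles. If $U\in\Phi^\dagger$, all elements are good.

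A good element $u$ satisfies every $\mathcal L^\dagger$-concept that holds everywhere in $\mathcal F^\sharp$. Hence $\{X\mid u\in X^{\mathcal J}\}$ is an ultrafilter, and $u$ satisfies $C$ exactly if $C^{\mathcal F^\sharp}$ belongs to it. Let $h(u)$ be the element of $\widehat{\mathcal F}$ with this colour. Then $u$ and $h(u)$ satisfy the same $\mathcal L^\dagger$-concepts. Also $h(a^{\mathcal J})=b^{\mathcal F}$, since $\Psi$ contains the helper name of the singleton $\{b^{\mathcal F}\}$.

Let $R$ be visible. By Lemma 3.2(2), $h$ maps $R$-successors of $u$ to $R$-successors of $h(u)$. Conversely, let $w$ be an $R$-successor of $h(u)$. Then $u$ satisfies $\exists R.(X_1\sqcap\dots\sqcap X_m)$ for all $X_1,\dots,X_m$ in the colour of $w$. By saturation, some $R$-successor of $u$ is mapped to $w$. The same argument with $U$ shows that $h$ is onto if $U\in\Phi^\dagger$.

If the instance is exact, $h(u)$ has a finite number $n$ of $R$-successors. Then ${\le}n\,R$ is expressible in $\mathcal L^\dagger$ and holds at $u$, so the surjection between the successors is a bijection. □

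### 3.2. Forests and Their Covers

**Definition 3.2. (Forest)**
An interpretation with a partial *parent* function is *forest-like* if every role edge between two distinct anonymous elements joins one of them to its parent. It is a *forest* if moreover:

- exactly the anonymous elements have parents, and every chain of parents ends in a named element;
- if $\Phi$ has counting, then every anonymous successor of a named element along an available role is a child of that element.

A forest is *bounded* if the number of children per element is bounded. □

Bounded forests are sparse.

The *unravelling* of an interpretation $\mathcal J$ is the following forest. Its elements are finite sequences over $\Delta^{\mathcal J}$, and $e(p)$ is the last member of $p$. Its named part is that of $\mathcal J$, read as sequences of length one. The children of $p$ are all sequences $pv$ such that:

- $v$ differs from $e(p)$ and from the last member of the parent of $p$;
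- $v$ is anonymous in $\mathcal J$ if $O\in\Phi$ or $p$ is named.

We do not require an edge between $e(p)$ and $v$. Concept names, loops and all edges between a parent and a child are copied along $e$. If $O\in\Phi$, we also copy the edges from $e(p)$ to named elements. If $\{I,O\}\subseteq\Phi$, we copy the edges from named elements to $e(p)$ as well.

The *star* of $p$ consists of $p$, its parent, its children and the named elements. The map $e$ sends every star onto $\Delta^{\mathcal J}$. For available $R$, it maps the $R$-successors of $p$ in its star bijectively onto the $R$-successors of $e(p)$. Further $R$-successors exist only if $p$ is named and $\{I,O\}\subseteq\Phi$. In that case there is no counting, by tameness, and $e$ is still a homomorphism. So $e$ preserves all concepts of $\mathcal L_{\Sigma,\Phi}$. The ABox assertions and the role axioms of Definition 2.1 are preserved by construction.

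**Lemma 3.4.** If $C$ is a concept of $\mathcal L^\dagger$ and $KB^-\not\models C(b)$, then $C$ fails at $b$ in a bounded forest model of $KB^-$.

**Proof:**
Unravel a countermodel and prune it from the top, keeping all named elements. For each kept $p$, consider the subconcepts ${\ge}n\,R.D$ and $\exists U.D$ of $KB^-$ and $C$ that hold at $e(p)$. Choose $n$ witnesses, respectively one, for each, and keep the children of $p$ that end in a chosen witness.

By induction, $e$ still preserves all subconcepts. True restrictions keep their witnesses. False ones stay false, because $e$ is a homomorphism and, if $\Phi$ has counting, is injective on $R$-successors. □

A cover may have infinitely many elements over one element of $\mathcal G$. Its existence can nevertheless be certified by finitely many unary predicates on $\mathcal G$.

**Lemma 3.5.** One can compute an EMSO sentence $\beta$ such that a forest-like $\mathcal G$ has a cover if and only if $\mathcal G\models\beta$.

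**Proof:**
Let $\Gamma$ consist of the subconcepts of $KB^+$ and of the visible atoms. Let $M\ge1$ bound the numbers in $\Gamma$. A *type* is a subset of $\Gamma$ that respects $\top$, $\neg$, $\sqcap$ and the TBox of $KB^+$, and that contains each $\exists U.D\in\Gamma$ whenever it contains $D$.

A *profile* is a finite interpretation whose elements carry types. It consists of the named elements, a *centre* (which may be named) and, if the centre is anonymous, another element marked as its *parent* (which may be named). We require that:

- it satisfies the RBox and the ABox of $KB^+$, with concept assertions read off the types;
- its types are correct on the concept names, nominals and concepts $\exists r.\mathsf{Self}$ in $\Gamma$;
- its types agree on all concepts $\exists U.D$.

There are finitely many profiles up to isomorphism.

A *position* is an element of $\mathcal G$ or the symbol $\infty$, which stands for "undefined". A *state* is a triple $(x,y,d)$ of two positions and a profile, where $y=\infty$ or a role edge of $\mathcal G$ joins $x$ and $y$. It describes an element at position $x$. The component $y$ records the position of its parent when that is needed.

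A *scheme* consists of a typed named part $\mathcal N$, positions $x_o$ for the elements $o$ of $\mathcal N$, and a set $S$ of states whose profiles have named part $\mathcal N$. For each $o$, exactly one state of $S$ has centre $o$, and its positions are $(x_o,\infty)$.

Each $(x,y,d)\in S$ must have a *family*. This is a multiset of states $(x',y',d')\in S$ with anonymous centres and multiplicities at most $M$, such that:

- the parent in $d'$, together with $\mathcal N$, is a copy over $\mathcal N$ of the centre of $d$ together with $\mathcal N$;
- $y'=x$ if $x'\ne\infty$ and a visible role leads from the centre of $d'$ to its parent, and $y'=\infty$ otherwise.

Gluing the profiles of the family to $d$ gives the *star* of the state. In the star, the centre has position $x$, an anonymous parent has position $y$, a named $o$ has position $x_o$, and each child has its position $x'$. The families must satisfy four conditions.

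- **(S1)** A concept ${\ge}n\,R.D\in\Gamma$ is in the type of the centre exactly if the centre has at least $n$ $R$-successors in the star whose types contain $D$.
- **(S2)** If $x\neq\infty$, the type of the centre agrees with $x$ on visible atoms. For each visible $R$, the positions of the $R$-successors of the centre are then exactly the $R$-successors of $x$, without repetition if the instance is exact.
- **(S3)** Suppose that the centre is anonymous and is an $R$-successor of a named $o$ other than its parent, with $R$ available. Then $\Phi$ has no counting. The type of $o$ contains every $\exists R.D\in\Gamma$ with $D$ in the type of the centre. If $R$ is visible and $x_o\ne\infty$, then $x$ is an $R$-successor of $x_o$.
- **(S4)** Some $a\in E^+$ has position $b^{\mathcal G}$, and for each $\exists U.D$ in its type, some type in its star contains $D$. If $U\in\Phi^\dagger$, every element of $\mathcal G$ is a position in that star, and no state of $S$ has first component $\infty$.

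*A cover yields a scheme.* Replace the cover $(\mathcal J,h)$ by the unravelling of $\mathcal J$ with the map $h\circ e$, which is again a cover. Let $S$ be the set of states of its elements. For each state, choose an element in that state and take the states of its children, with multiplicities cut off at $M$. Conditions (S1)–(S4) follow from the properties of stars in an unravelling. The cut-off changes neither a threshold in $\Gamma$ nor the set of positions.

*A scheme yields a cover.* Start from $\mathcal N$ and recursively give each element fresh children according to the family of its state. Call the result $\mathcal J$. Every element, and every pair joined by an edge, lies in one profile, so the RBox holds.

By induction on concepts, each element satisfies exactly the members of $\Gamma$ in its type. For ${\ge}n\,R.D$ this follows from (S1), because successors outside a star occur only at named elements and are harmless by (S3). For $\exists U.D$ it follows from (S4) and the agreement of all types. So $\mathcal J$ is a model of $KB^+$. By (S2)–(S4), the positions other than $\infty$ define a cover.

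*Schemes are definable.* The choice of $\mathcal N$ and all data about $\infty$ are finite, and the $x_o$ are first-order variables. Consider a state with $y\ne\infty$. Since $\mathcal G$ is forest-like, one of $x$ and $y$ is named, or equals the other, or is the parent of the other. Hence finitely many unary predicates encode $S$.

Fix a state. In a member of its family, $y'$ is determined by $x$, $x'$ and $d'$. A family is therefore a map from pairs $(x',d')$ to $\{0,\dots,M\}$. The conditions on this map use only equality and unary properties of $x'$ that are first-order definable with parameters $x$, $y$ and the $x_o$. So the existence of a family is a monadic second-order statement about unary predicates. Every such statement is effectively equivalent to a first-order one [1]. Quantifying existentially over the predicates for $S$ gives $\beta$. □

### 3.3. The Complete Learning Method

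Fix a named part $\mathcal N$ and translate $\beta$ into a sentence about anonymous parts. Schwentick and Barthelmann [15] showed that every relational first-order sentence is equivalent to one of the form $\exists\bar x\,\forall y\,\psi$, where the quantifiers in $\psi$ are restricted to a fixed distance from $y$. Such a sentence can be found by enumerating proofs. We may thus write $\beta$ as

$$\exists\bar P\ \exists\bar x\ \forall y\ \psi(\bar P,\bar x,y),$$

with unary $\bar P$ and local $\psi$.

**Definition 3.3. (Obstruction)**
An *obstruction* for a tuple $\bar x$ in $\mathcal G^\circ$ is a finite set $Y$ such that no choice of $\bar P$ makes $\psi(\bar P,\bar x,y)$ true for all $y\in Y$. A bounded forest $\mathcal F$ is *uniformly obstructed* if, for some $k$, every tuple has an obstruction of size at most $k$. If $\mathcal F^\circ$ is empty, this shall mean $\mathcal F\not\models\beta$. □

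Let $\mathcal G^\circ$ be non-empty and of bounded degree. Each instance of $\psi$ then depends on boundedly many values of $\bar P$. This has two consequences.

- By propositional compactness, $\mathcal G\models\beta$ if and only if some tuple has no obstruction.
- For a fixed degree bound and a fixed $k$, a first-order formula $\theta_k(\bar x)$ expresses that $\bar x$ has an obstruction of size at most $k$.

**Proposition 3.1.** A solution exists if and only if $KB^-$ has a uniformly obstructed bounded forest model.

**Proof:**
Let $C$ be a solution. By Lemma 3.4, it fails at $b$ in a bounded forest model $\mathcal F$ of $KB^-$. Suppose that $\mathcal F$ is not uniformly obstructed. If $\mathcal F^\circ$ is empty, put $\mathcal G=\mathcal F$. Otherwise, compactness gives an elementary extension $\mathcal G$ of $\mathcal F$, including the helper names of $C$, in which some tuple satisfies $\neg\theta_k$ for all $k$. In both cases $\mathcal G$ is forest-like and satisfies $\beta$, so it has a cover. Since $C$ fails at $b$ in $\mathcal G$, this contradicts Lemma 3.1.

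Conversely, let $\mathcal F$ be a uniformly obstructed bounded forest model of $KB^-$. Either $\mathcal F^\circ$ is empty, or some sentence $\forall\bar x\,\theta_k$ holds in $\mathcal F$ and hence in $\widehat{\mathcal F}$. In both cases $\widehat{\mathcal F}\not\models\beta$. Since $\widehat{\mathcal F}$ is forest-like, it has no cover. By Lemma 3.3, a solution exists. □

The criterion asks for an infinite forest together with a bound that is not known in advance. Cost logics are designed for such bounds, and they have been applied to boundedness problems of guarded logics in [2].

*Weak cost monadic logic* is monadic second-order logic over labelled infinite binary trees, with quantification over finite sets and with positively occurring atoms $|X|\le k$ for a single number variable $k$. The value of a sentence on a tree is the least $k$ that makes it true, or $\infty$ if there is none. Vanden Boom [17] proved that one can decide, given sentences $\gamma$ and $\gamma'$, whether $\gamma'$ is bounded on every set of trees on which $\gamma$ is bounded. Taking the false sentence for $\gamma'$, one can decide whether $\gamma$ has a finite value on some tree.

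**Lemma 3.6.** It is decidable whether $KB^-$ has a uniformly obstructed bounded forest model.

**Proof:**
There are finitely many named parts $\mathcal N$ up to isomorphism. For each, we check the forest without anonymous elements directly.

Encode the other forests in the binary tree by first children and next siblings, with a padding label on unused nodes. The children of the named elements form the top list of siblings. The label of a node records its concept names, its loops, its edges to and from its parent and the named elements, and which named element, if any, is its parent.

The parent relation, and hence every role, is definable in weak monadic logic. So this logic can express that a tree encodes a forest model of $KB^-$. When degrees are finite, it can also express that $Y$ is an obstruction for $\bar x$, because only finite sets $\bar P$ need to be considered. Let $\gamma_{\mathcal N}$ state that:

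- the tree encodes a forest model of $KB^-$ with an anonymous element;
- the children of each element are contained in a set $X$ with $|X|\le k$;
- each tuple $\bar x$ has an obstruction $Y$ with $|Y|\le k$.

Both kinds of cost atoms occur positively. The value of $\gamma_{\mathcal N}$ is finite exactly on the encodings of the required forests. □

The learning method has three steps.

1. Compute $\beta$ and apply the test of Lemma 3.6.
2. If the answer is negative, report that there is no solution.
3. Otherwise, enumerate the concepts of $\mathcal L^\dagger$, test each by instance checking, and return the first solution.

**Proof of Theorem 3.1.** For tame $\Phi$, the method terminates and is correct by Proposition 3.1.

If $\Phi$ is not tame, then $\mathcal L_{\Sigma,\Phi}$ contains $\mathcal{ALCFIO}$. By [9, Theorem 3], weak separability with a signature and helper names is undecidable for a single $\mathcal{ALC}$ knowledge base and any separating language between $\mathcal{ALCFIO}$ and first-order logic. These are instances of our problem with $KB^+=KB^-$ and $\Phi^\dagger=\Phi$. □

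**Corollary 3.1.** For every tame $\Phi$, projective conservative extensions of TBoxes in $\mathcal L_{\Sigma,\Phi}$ are decidable.

### 3.4. Illustrative Examples

In both examples, $KB^+=KB^-$, $E^+=\{a\}$ and $E^-=\{b\}$.

**Example 3.1.** This example, after [9], shows the effect of helper names. Take the axiom $\top\sqsubseteq\exists r.\top$ and the assertion $r(a,a)$, with $\Sigma^\dagger=\{r\}$ and $\Phi^\dagger=\emptyset$. All elements of all models are bisimilar over $\Sigma^\dagger$, so every solution needs a helper name. The concept $\neg X\sqcup\exists r.X$ is a solution. □

**Example 3.2.** This example shows that the obstructions must be uniformly bounded. Let $\Phi^\dagger=\Phi=\{I,O\}$ and $\Sigma^\dagger=\{r,s\}$, and take

$$B\sqsubseteq\exists r.B\sqcap\exists s.\{b\},\qquad H\sqsubseteq\exists r^-.H,\qquad(\exists s^-.B)(b),\qquad(\exists s^-.H)(a).$$

Consider a model in which the elements connected to $b$ form an $r$-chain $x_0,x_1,\dots$, each with an $s$-edge to $b$. It has no cover, because no $s$-predecessor of $b$ starts an infinite $r^-$-path.

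Yet there is no solution. Every model has an $\omega$-saturated elementary extension, and there some $s$-predecessor of $b$ does start such a path. Reinterpret $H$ as the set of elements that start one, and $a$ as $b$. The result is again a model. So every concept of $\mathcal L^\dagger$ entailed for $a$ is entailed for $b$. □

## 4. On the Complexity for $\mathcal{ALCIO}$

In this section $\Phi=\{I,O\}$ and the RBoxes are empty.

**Theorem 4.1.** Under these assumptions, the existence of a solution is 3ExpTime-complete. The lower bound holds already for $KB^+=KB^-$ and $\Phi^\dagger=\Phi$.

This logic has the finite model property. By Lemmas 3.1–3.3, therefore:

$$\text{a solution exists}\iff\text{some finite model of }KB^-\text{ has no cover.}\tag{$*$}$$

We first simplify the description of covers. Express the ABox of $KB^+$ by inclusions with nominals, and add all nominals over $\Sigma$ to $\Gamma$. A *node* is a pair $(x,t)$ of a position and a type. An $R$-edge from $(x,t)$ to $(y,t')$ is *allowed* if the following two conditions hold, and also hold for $R^-$ with the nodes exchanged:

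- $t$ contains every $\exists R.D\in\Gamma$ with $D\in t'$;
- if $R$ is visible and $x\ne\infty$, then $y$ is an $R$-successor of $x$.

**Lemma 4.1.** An interpretation $\mathcal G$ has a cover if and only if there is a set $S$ of nodes such that:

- **(N1)** each nominal occurs in exactly one node of $S$, the node of some $a\in E^+$ lies over $b^{\mathcal G}$, and nodes over elements of $\mathcal G$ agree with these elements on visible atoms;
- **(N2)** if $(x,t)\in S$ and $\exists R.D\in t$, an allowed $R$-edge leads from $(x,t)$ to a node of $S$ that contains $D$;
- **(N3)** if $(x,t)\in S$, $x\neq\infty$, $R$ is visible and $y$ is an $R$-successor of $x$, an allowed $R$-edge leads from $(x,t)$ to a node of $S$ over $y$.

**Proof:**
Given a cover, take the position and the type of each of its elements. Given $S$, take its nodes as elements, with all allowed edges. By induction, each node satisfies exactly the members of $\Gamma$ in its type, and the positions define a cover. □

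Fix a named part, and view $S$ as assigning a set $S(x)$ of types to each position. A *guess* $g$ fixes $S(x)$ for named $x$ and for $\infty$. It also fixes the set $\Theta$ of all types that occur in $S$. There are doubly exponentially many guesses.

Suppose that $\mathcal G^\circ$ is a disjoint union of trees, with no loops and with one role edge between adjacent elements. For a role name in $\Sigma^\dagger$, an allowed edge between nodes over elements of $\mathcal G$ follows an edge of $\mathcal G$. For other role names, being allowed depends only on the types. So, given $g$, conditions (N1)–(N3) and the meaning of $\Theta$ split into four groups.

- **Conditions on $g$ alone.** We consider only guesses that meet them.
- **Local conditions** on the set of one anonymous element or on the sets of two adjacent ones. They include $S(x)\subseteq\Theta$, that no nominal occurs twice in $S(x)$, and that no nominal placed by $g$ occurs there.
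- **Needs.** These are the instances of (N2) at an anonymous element that are not met through $g$. An anonymous neighbour must meet them.
- **Tasks.** These are exponentially many properties of one anonymous element and its set, each of which must hold somewhere. There is a task for each type of $\Theta$ not placed by $g$, for each unmet instance of (N2) at a node placed by $g$, and for each nominal not placed by $g$. A task of the last kind must hold at only one element.

Now let $\mathcal I$ be any interpretation with the fixed named part. For a guess $g$, two players, Builder and Refuter, play a game on $\mathcal I^\circ$. A position of the game consists of an element, a set of types for it, a set of pending tasks and, except at the start, the role leading to its parent and the parent's set. At the start, Builder chooses the set of types. A round has three steps.

1. Builder discharges some pending tasks that hold at the current element. The nominal tasks he discharges must be exactly the nominals that occur in its set.
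2. He chooses at most exponentially many children, each given by a role, an anonymous neighbour along that role and a set of types. He distributes the remaining tasks among them. The children and the parent must together meet all needs.
3. Refuter either moves to one of these children, or names a role and an anonymous neighbour along it. In the second case Builder chooses a set of types for that neighbour, and play continues there with no tasks.

Builder must respect the local conditions. A player who cannot move loses. Builder wins an infinite play if the set of pending tasks becomes empty.

Call $\mathcal I$ *accepted* if there is a guess $g$ such that Builder wins from every element when he starts with no tasks, and the tasks of $g$ can be split into groups with each of which he wins from some element.

**Lemma 4.2.** A solution exists if and only if some finite model of $KB^-$ is not accepted.

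**Proof:**
Let $\mathcal I$ be accepted. Take the trees of plays of the winning strategies, one for each element without tasks and one for each group. Add the named part, and copy concept names and edges with named elements from $\mathcal I$. Call the result $\mathcal G$.

Each task follows one branch and is discharged exactly once. So Builder's sets satisfy (N1)–(N3), and $\mathcal G$ has a cover. The projection $\mathcal G\to\mathcal I$ preserves concept names and nominals, and it maps $R$-successors onto $R$-successors for every $R$. At anonymous elements this is ensured by Refuter's second option, and at named elements by the trees without tasks. Hence $\mathcal I$ has a cover. With $(*)$, this proves the direction from left to right.

Conversely, suppose that there is no solution. Let $\mathcal I$ be a finite model of $KB^-$, and let $n$ be the number of individuals. For each anonymous $x$, build a tree whose root is a copy of $x$. In it, every copy of an element $y$ has $n+2$ $R$-children for each role $R$ and each anonymous $R$-successor of $y$. Let $\mathcal F$ consist of the named part of $\mathcal I$ and infinitely many copies of each of these trees, with the edges to and from named elements copied.

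Then $\mathcal F$ is a sparse model of $KB^-$, so $\widehat{\mathcal F}$ has a cover. Take a set $S$ for it as in Lemma 4.1, and let $g$ be the corresponding guess. By elementary equivalence with $\mathcal F^\sharp$, the components of $\widehat{\mathcal F}$ are trees, and they project to $\mathcal I$. Moreover, each anonymous element has at least $n+2$ $R$-successors over each anonymous $R$-successor of its image.

Root these trees, choose for each task an element at which it holds, and group the tasks by component. Builder plays according to $S$ and sends every task towards its element. When Refuter names a neighbour, at least $n+1$ children lie over it. One of them has no nominal in the sets of its subtree, and Builder continues there without tasks. Likewise, for each $x$, one of the infinitely many copies of its tree carries no nominal, so he wins from $x$ without tasks. Thus $\mathcal I$ is accepted. □

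**Proof of Theorem 4.1.**

*Upper bound.* We use the theorem of Bojańczyk [3] that one can decide in exponential time whether a two-way alternating parity automaton accepts some finite graph. Role names on edges can be coded by subdividing vertices.

Apart from the current element, the game has doubly exponentially many positions. Apart from the choice of neighbours, there are doubly exponentially many options in a round. So the game is the acceptance game of such an automaton of doubly exponential size, and the dual automaton checks that Builder loses.

Enumerate the named parts, labelled with types for $KB^-$. Let the input graph carry such types as well. Being a model of $KB^-$ then amounts to conditions on the named part, local conditions at every anonymous element, and the existence of witnesses for the named elements.

Enumerate also the triply exponentially many sets $Z$ of pairs $(g,\tau)$, where $\tau$ is a non-empty set of tasks of $g$. A model is not accepted exactly if, for some $Z$:

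- Builder loses from every element with every pair in $Z$;
- for each $g$ whose tasks can be split into groups $\tau$ with $(g,\tau)\notin Z$, he loses without tasks from some element.

Indeed, for a model that is not accepted we take all pairs with which he loses everywhere, and the converse is immediate.

Each requirement on the anonymous part now says that a property holds at every element or at some element. These properties depend only on the component of the element. We can therefore test the existential requirements separately and take the disjoint union of the resulting graphs. Each test asks whether an automaton of doubly exponential size accepts a finite graph. That automaton checks the existential property at its starting element and the universal ones throughout the component. The total time is triply exponential.

*Lower bound.* By [9], the problem is 3ExpTime-hard for $\Phi^\dagger=\Phi=\{O\}$, one knowledge base $KB$, $E^+=\{a\}$ and $E^-=\{b\}$. We transform such an instance so that inverse roles are of no use.

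First replace each individual $o\in\Sigma^\dagger$ there by a new concept name, which the TBox defines as $\{o\}$. Express the ABox by inclusions. Introduce concept names outside $\Sigma^\dagger$ so that no role restrictions are nested. None of this affects the existence of a solution. The part *generated* by an element is the set reachable from it along role names of $\Sigma^\dagger$, viewed as a $\Sigma^\dagger$-structure.

For $c\in\{a,b\}$, take a private copy $X_c$ of every symbol $X$, and new concept names $L_c$ and $V_c$. Copy the TBox with the private symbols, and impose its inclusions only on $L_c$. For $r\in\Sigma^\dagger$, translate $\exists r.D$ as

$$(V_c\sqcap\exists r.D_c)\sqcup(\neg V_c\sqcap\exists r_c.D_c).$$

Add the following axioms:

- $\{o_c\}\sqsubseteq L_c$ and $L_c\sqsubseteq\forall r_c.L_c$ for all individuals $o$ and role names $r$;
- $V_c\sqsubseteq L_c$, $V_c\sqsubseteq\forall r.V_c$ and $V_c\sqsubseteq(A\leftrightarrow A_c)$ for all $r,A\in\Sigma^\dagger$;
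- $(\neg W\sqcup(V_c\sqcap\{c_c\}))(c')$, for a new individual $c'$ and a new concept name $W$ shared by both copies.

Call the result $KB'$. The new instance has positive example $a'$, negative example $b'$, signature $\Sigma^\dagger\cup\{W\}$ and features $\{I,O\}$.

In a model of $KB'$, the set $L_c$ carries a model of $KB$, in which $r\in\Sigma^\dagger$ is read as $r$ on $V_c$ and as $r_c$ elsewhere. So if $KB$ is unsatisfiable, neither instance has a solution. Otherwise two facts hold.

1. If $c'$ satisfies $W$ in a model of $KB'$, it generates the same part as $c$ does in the model of $KB$ carried by $L_c$.
2. Let $u$ be an element of a $(\Sigma^\dagger\cup\{W\})$-structure. Suppose that $u$ is outside $W$, or that it generates a copy of the part generated by $c$ in a model $\mathcal J$ of $KB$. Then the structure extends to a model of $KB'$ with $c'=u$, without new $\Sigma^\dagger$-edges.

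For (2), if $u$ is in $W$, glue in $\mathcal J$ along the generated part, using private symbols, and let $V_c$ be that part. For each remaining copy add a disjoint model of $KB$ with empty $V$. Interpret the other example outside $W$.

If $C$ solves the old instance, then $\neg W\sqcup C$ solves the new one, by (1) for $a$ and (2) for $b$.

Suppose that the old instance has no solution, and let $\mathcal M$ be a finite model of $KB'$. By $(*)$, it suffices to find a cover of $\mathcal M$. If $b'$ is outside $W$, apply (2) with $c=a$ and $u=b'$ to the $(\Sigma^\dagger\cup\{W\})$-reduct of $\mathcal M$. The identity is then a cover.

Otherwise, (1) and Lemma 3.3 give a part $P$, generated by $a$ in a model of $KB$, and a map $h:P\to\mathcal M$ with $h(a)=b'$. The map preserves the concept names of $\Sigma^\dagger$ and sends $r$-successors onto $r$-successors for $r\in\Sigma^\dagger$. Take the disjoint union of $P$ and the reduct of $\mathcal M$, and pull $W$ back to $P$ along $h$. Add an $r$-edge from $x\in\Delta^{\mathcal M}$ to $p\in P$ whenever $h(p)$ is an $r$-successor of $x$.

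Now $h$, extended by the identity, maps successors onto successors and predecessors onto predecessors. The element $a$ still generates $P$. By (2), we obtain a cover of $\mathcal M$. □

**Corollary 4.1.** Projective conservative extensions of $\mathcal{ALCIO}$ TBoxes are decidable in 3ExpTime. So are ordinary conservative extensions, without helper names, if the extension introduces no new individuals.

**Proof:**
The first claim is a case of Theorem 4.1. For the second, it suffices to show that an ordinary conservative extension $\mathcal T_2$ of $\mathcal T_1$ without new individuals is a projective one.

Let $x_0$ be an element of a finite model $\mathcal I$ of $\mathcal T_1$. By compactness, the $\Sigma^\dagger$-concepts true at $x_0$ hold at an element $u_0$ of an $\omega$-saturated model $\mathcal J$ of $\mathcal T_2$. Satisfying the same $\Sigma^\dagger$-concepts is a bisimulation between $\mathcal J$ and $\mathcal I$. If $u$ is connected to $u_0$ by visible roles, place its type over every bisimilar element of $\mathcal I$. Place the types of all other elements over $\infty$.

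These nodes satisfy (N2) and (N3). Each nominal of $\mathcal T_2$ is visible and therefore occurs in exactly one node. The example individual occurs in no axiom, so we may omit it from the types and interpret it as the node of $u_0$ over $x_0$. This gives a cover, and $(*)$ applies. □

## 5. Discussion and Conclusion

BBCL2 [16] searches for concepts through models of the knowledge base and truncates infinite models at a depth chosen by the user. Proposition 3.1 identifies a property of models that certifies a solution: all attempts to cover the model must fail within one common bound. For $\mathcal{ALC}$, $\mathcal{ALCI}$ and $\mathcal{ALCO}$, the criterion of [9] asks only for a finitely branching forest model without a cover. Example 3.2 shows why a model without a cover is not enough once inverse roles and nominals interact.

Tameness enters through the unravelling. With inverse roles and nominals, unravelling gives a named element new neighbours, and this is harmless when they cannot be counted. Theorem 3.1 shows that, with helper names and without role composition, no other combination of the features of [16] prevents complete learning.

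Three questions are not addressed here. We give no elementary bound for the general method of Section 3, and hence no exact complexity in the presence of counting or the universal role. Role chains and transitivity fall outside our notion of forest. Finally, solutions without helper names are covered only in the cases of Remark 2.1 and Corollary 4.1.

## References

[1] Behmann, H.: Beiträge zur Algebra der Logik, insbesondere zum Entscheidungsproblem, *Mathematische Annalen*, **86**, 1922, 163–229.

[2] Benedikt, M., ten Cate, B., Colcombet, T., Vanden Boom, M.: The Complexity of Boundedness for Guarded Logics, *Proceedings of LICS'2015*.

[3] Bojańczyk, M.: Two-Way Alternating Automata and Finite Models, *Proceedings of ICALP'2002*, LNCS 2380, Springer, 2002.

[4] Funk, M., Jung, J. C., Lutz, C., Pulcini, H., Wolter, F.: Learning Description Logic Concepts: When can Positive and Negative Examples be Separated?, *Proceedings of IJCAI'2019*.

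[5] Ghilardi, S., Lutz, C., Wolter, F.: Did I Damage My Ontology? A Case for Conservative Extensions in Description Logics, *Proceedings of KR'2006*.

[6] Goldblatt, R., Thomason, S.: Axiomatic Classes in Propositional Modal Logic, in: *Algebra and Logic*, Lecture Notes in Mathematics 450, Springer, 1975.

[7] Grädel, E., Otto, M., Rosen, E.: Two-Variable Logic with Counting is Decidable, *Proceedings of LICS'1997*.

[8] Hanf, W.: Model-Theoretic Methods in the Study of Elementary Logic, in: *The Theory of Models*, North-Holland, 1965.

[9] Jung, J. C., Lutz, C., Pulcini, H., Wolter, F.: Separating Data Examples by Description Logic Concepts with Restricted Signatures, *Proceedings of KR'2021*, arXiv:2107.05285.

[10] Jung, J. C., Lutz, C., Pulcini, H., Wolter, F.: Logical Separability of Labeled Data Examples under Ontologies, *Artificial Intelligence*, **313**, 2022.

[11] Jung, J. C., Lutz, C., Martel, M., Schneider, T., Wolter, F.: Conservative Extensions in Guarded and Two-Variable Fragments, *Proceedings of ICALP'2017*.

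[12] Lehmann, J., Hitzler, P.: Concept Learning in Description Logics Using Refinement Operators, *Machine Learning*, **78**(1–2), 2010, 203–250.

[13] Lutz, C., Walther, D., Wolter, F.: Conservative Extensions in Expressive Description Logics, *Proceedings of IJCAI'2007*.

[14] Molnár, Z.: Ultrafilter Extensions of Bounded Graphs are Elementary, *Studia Logica*, 2024.

[15] Schwentick, T., Barthelmann, K.: Local Normal Forms for First-Order Logic with Applications to Games and Automata, *Discrete Mathematics and Theoretical Computer Science*, **3**(3), 1999, 109–124.

[16] Tran, T.-L., Ha, Q.-T., Hoang, T.-L.-G., Nguyen, L. A., Nguyen, H. S.: Bisimulation-Based Concept Learning in Description Logics, *Fundamenta Informaticae*, **133**, 2014, 287–303.

[17] Vanden Boom, M.: Weak Cost Monadic Logic over Infinite Trees, *Proceedings of MFCS'2011*, LNCS 6907, Springer, 2011.
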